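# Gauss-Seidel penalty method for multi-leader-follower games with unequal cost units

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multiplying a player's cost function by a positive constant changes neither the best responses nor the Nash equilibria of a noncooperative game. The same holds for the multi-leader-follower (multi-L/F) game, where several leaders compete while anticipating the reaction of a follower. One firm may count in dollars and another in cents without affecting the outcome. Models and applications of such games are surveyed in [13].

A multi-L/F game is often solved as an equilibrium problem with equilibrium constraints (EPEC). Hori [9] and Hori and Fukushima [10] penalize the follower's optimality conditions by means of the squared Fischer-Burmeister (FB) function. The leaders solve their penalized problems in turn, and a common penalty parameter $\rho_k$ is raised after each sweep. The main theorem of [9] states that, if the iterates converge and certain regularity conditions hold, the limit is a strongly (S-) stationary equilibrium.

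Other approaches smooth the follower's response [8, 12] or penalize a gap function [11]. Their analyses relate equilibria of the approximating games to the original game. To our knowledge, it has not been determined when the Gauss-Seidel penalty iterates themselves converge.

In this paper, we ask whether their convergence depends on the leaders' units. We study a class of games in which leader $\nu$ minimizes $w_\nu\Phi$, where $\Phi$ is one strongly convex nonsmooth function and $w_\nu>0$. We assume that the penalty parameter grows slowly, in the sense that $\sum_k1/\rho_k=\infty$. If the $w_\nu$ are equal, the method converges to the minimizer of $\Phi$ from every starting point (Theorem 1). For two leaders with any $w_1\ne w_2$, however close, we prove the following.

- There is a quadratic game, with two variables per leader, in which the iterates converge only if the second leader starts at its optimal strategy (Theorem 2).
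- Every smooth Lipschitz vector field that points inward outside a ball is reproduced by the method in some game of the class. If also $\rho_k\ge k+1$, a homeomorphism matches the starting points of the method with those of the flow, and matched trajectories differ by $O(1/k)$ (Theorem 3).
- There is a game in which, with the same exceptional start as above, every run has an accumulation point that is not an equilibrium (Theorem 4).

We also give a rescaling rule that restores convergence on this class without knowledge of the $w_\nu$.

That weights affect *which* equilibrium is selected is familiar from Rosen's normalized equilibria [16] and Fukushima's controlled penalty algorithm [7]. Here they destroy convergence, although the game is a weighted potential game, a class on which best-response schemes are known to behave well [14]. The counterexamples to coordinate descent by Powell [15] and by Bolte and Pauwels [4] use functions that are not strongly convex. Realization of arbitrary dynamics in a special class of systems goes back to Smale [18], and an approximate version for replicator dynamics in matrix games is given in [1].

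## 2 Multi-L/F game with a common cost and its reformulation

In this section, we define the class of games and eliminate the follower's variables from the penalized problems.

There are $N\ge2$ leaders and one follower. Leader $\nu$ chooses $x^\nu\in\Re^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})\in\Re^n$ for the tuple of all leaders' strategies. Given an affine map $c(x)=Ax+b\in\Re^m$, the follower solves

$$\min_{y\in\Re^m}\ \tfrac12\|y\|^2-c(x)^\top y\quad\text{s.t.}\quad -y\le0. \tag{1}$$

Leader $\nu$ has no constraints of its own and has the cost

$$\theta^\nu(x,y):=w_\nu\Big[f(x)+\sum_{i=1}^m\big(2y_i-c_i(x)\big)\Big]. \tag{2}$$

**Definition 1** The game (1)–(2) is a *common-cost game with units* $w_1,\dots,w_N>0$ if $f$ is $C^\infty$ and $\ell I\preceq\nabla^2f\preceq\bar\ell I$ on $\Re^n$ for some $\bar\ell\ge\ell>0$. It is *quadratic* if $f$ is quadratic.

The follower's response is $y_i=\max\{c_i(x),0\}$. Substituting it into (2) gives $w_\nu\Phi(x)$, where

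$$\Phi(x):=f(x)+\|c(x)\|_1 .$$

**Definition 2** A point $x$ is an *L/F Nash equilibrium*, or simply an *equilibrium*, if $x^\nu$ minimizes $\Phi(\cdot,x^{-\nu})$ for every $\nu$.

The minimizer of $\Phi$ is an equilibrium, and there may be others because $\Phi$ is nonsmooth. By convexity, every S-stationary equilibrium in the sense of [9, 17] is an equilibrium.

Let $\phi(z,\lambda):=z+\lambda-\sqrt{z^2+\lambda^2}$ be the FB-function. With slack variables $z$ and multipliers $\lambda$, the Karush-Kuhn-Tucker conditions of (1) read $\Psi=0$, where

$$\psi:=\begin{bmatrix}y-c(x)-\lambda\\ z-y\end{bmatrix},\qquad \Psi:=\begin{bmatrix}\psi\\ (\phi(z_i,\lambda_i))_{i=1}^m\end{bmatrix}.$$

The penalized problem of [9] for leader $\nu$ is

$$\overline{\mathrm P}^\nu_\rho(x^{-\nu}):\quad\min_{x^\nu,y,z,\lambda}\ \theta^\nu(x,y)+\frac\rho2\|\Psi(x,y,z,\lambda)\|^2 .$$

Its objective is continuously differentiable [6]. For $\varepsilon>0$, define

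$$\Phi_\varepsilon(x):=f(x)+\sum_{i=1}^m\sqrt{c_i(x)^2+\varepsilon^2},\qquad\text{so that}\quad \Phi\le\Phi_\varepsilon\le\Phi+m\varepsilon. \tag{3}$$

**Lemma 1** Problem $\overline{\mathrm P}^\nu_\rho(x^{-\nu})$ has exactly one stationary point, which is its global minimizer. Its $x^\nu$-part minimizes $\Phi_\varepsilon(\cdot,x^{-\nu})$ with $\varepsilon=2\sqrt2\,w_\nu/\rho$. At this point, $\|\psi\|_1=2mw_\nu/\rho$ and $\|\Psi\|_\infty\le2w_\nu/\rho$.

*Proof.* Put $e:=2w_\nu/\rho$. The objective divided by $w_\nu$ equals $f(x)+e\sum_iJ\big((c_i,y_i,z_i,\lambda_i)/e\big)$, where

$$J(c,y,z,\lambda):=2y-c+(y-c-\lambda)^2+(z-y)^2+\phi(z,\lambda)^2 .$$

For $c=0$, the three residuals are positively homogeneous in $(y,z,\lambda)$ and vanish together only at the origin. Hence $J(c,\cdot)$ is coercive for every $c$ and has a minimizer.

Consider any stationary point of $J(c,\cdot)$, and set

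$$u:=z-y,\quad v:=c+\lambda-y,\quad \kappa:=-\phi(z,\lambda),\quad R:=\sqrt{z^2+\lambda^2}.$$

Stationarity in $y$ gives $u+v=1$. Since the gradient of $\phi^2$ vanishes at the origin, stationarity in $(z,\lambda)$ then gives $R>0$ and

$$u=\kappa(1-z/R),\qquad v=\kappa(1-\lambda/R).$$

Adding these, we get $1=\kappa\big(2-(z+\lambda)/R\big)=\kappa(1+\kappa/R)$. Thus $0<\kappa<1$, $u,v\ge0$ and $R=\kappa^2/(1-\kappa)$.

Let $s:=v-u$. The identity $(\kappa-u)^2+(\kappa-v)^2=\kappa^2$ becomes $(1-\kappa)^2=2uv=(1-s^2)/2$. Moreover, $z-\lambda=Rs/\kappa$, so

$$c=s+z-\lambda=\frac{s}{1-\kappa}=\frac{\sqrt2\,s}{\sqrt{1-s^2}} .$$

Therefore $s=c/\sqrt{c^2+2}$, and this determines $u,v,\kappa,R,z,\lambda,y$ as smooth functions of $c$. The stationary point is unique, so it is the minimizer. Since $\partial J/\partial c=2v-1=s$ there, the minimum value is $\sqrt{c^2+2}$ plus a constant.

After rescaling by $e$, the remaining problem in $x^\nu$ is to minimize the strongly convex function $\Phi_{\sqrt2e}(\cdot,x^{-\nu})$. The residuals for each index are $-ev$, $eu$ and $-e\kappa$, which proves the last assertion. ∎

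The function $\Phi_\varepsilon$ also arises from replacing $z_i\lambda_i=0$ with $z_i\lambda_i=\varepsilon^2/4$, as in the smoothing methods [8, 12]. On this class, therefore, the FB penalty is exactly a smoothing of the response, but each leader's smoothing parameter is proportional to its own unit.

## 3 Method for common-cost games

In this section, we recall the algorithm, prove its convergence for equal units, and give a rescaled version.

### 3.1 Gauss-Seidel penalty method

A *schedule* is a nondecreasing positive sequence $\rho_k\to\infty$. It is *slow* if $\sum_k1/\rho_k=\infty$. We write $\eta_k:=2\sqrt2/\rho_k$. The letter $C$ denotes positive constants independent of $k$.

**Algorithm I: Gauss-Seidel Penalty Method [9, 10]**

1. Choose $x^{(0)}$ and a schedule $\{\rho_k\}$. Put $k:=0$.
2. For $\nu=1,\dots,N$ in turn, solve $\overline{\mathrm P}^\nu_{\rho_k}$ against the latest strategies of the other leaders. Let $x^{\nu,(k+1)}$ be the $x^\nu$-part of the solution.
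3. Increase $k$ by one and return to Step 2.

We call $\{x^{(k)}\}$ a *run*. As in the convergence analysis of [9], the stopping test is switched off. That test examines only the constraint residual, so by Lemma 1 any positive tolerance is met for large $\rho_k$, wherever the iterates are.

**Lemma 2** In a common-cost game with any units and any schedule, every run is bounded. If all its accumulation points are equilibria, then $d_k:=\|x^{(k+1)}-x^{(k)}\|\to0$.

*Proof.* Let $\xi_0=x^{(k)},\xi_1,\dots,\xi_N=x^{(k+1)}$ be the points visited in sweep $k$. Lemma 1, strong convexity and (3) give

$$\Phi(\xi_\nu)+\tfrac\ell2\|\xi_\nu-\xi_{\nu-1}\|^2\le\Phi(\xi_{\nu-1})+mw_\nu\eta_k. \tag{4}$$

Summing over $\nu$, we obtain

$$\Phi(x^{(k+1)})+\tfrac\ell2d_k^2\le\Phi(x^{(k)})+C\eta_k. \tag{5}$$

Optimality gives $\|\nabla_{x^\nu}f(\xi_\nu)\|\le\sqrt m\|A\|$, whence $\|\nabla f(x^{(k+1)})\|\le C(1+d_k)$. In a sweep that increases $\Phi$, (5) bounds $d_k$, so $x^{(k+1)}$ lies in a fixed bounded set. Thus $\Phi(x^{(k)})$ is bounded above, and the run is bounded.

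Suppose that a subsequence of $x^{(k)}$ tends to an equilibrium $\bar x$. Any accumulation point $\bar\xi$ of the corresponding points $\xi_1$ differs from $\bar x$ only in the first block. By (4),

$$\Phi(\bar\xi)+\tfrac\ell2\|\bar\xi-\bar x\|^2\le\Phi(\bar x)\le\Phi(\bar\xi),$$

so $\bar\xi=\bar x$. Repeating this for $\xi_2,\dots,\xi_N$ shows that $d_k\to0$ along the subsequence. The second assertion follows by boundedness. ∎

**Theorem 1** In a common-cost game with $w_1=\dots=w_N$, every run with a slow schedule converges to the minimizer of $\Phi$.

*Proof.* We use a standard block coordinate descent estimate (cf. [2]). Put $\varepsilon_k:=w_1\eta_k$ and $g:=\Phi_{\varepsilon_k}$. The gradient of $g$ has Lipschitz constant $L_k:=\bar\ell+\|A\|^2/\varepsilon_k$. Since $g$ is convex and $\nabla_{x^\nu}g(\xi_\nu)=0$,

$$\|\nabla g(\xi_\nu)-\nabla g(\xi_{\nu-1})\|^2\le2L_k\big(g(\xi_{\nu-1})-g(\xi_\nu)\big).$$

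Each block of $\nabla g(\xi_N)$ has norm at most $\sum_\nu\|\nabla g(\xi_\nu)-\nabla g(\xi_{\nu-1})\|$. Therefore

$$2\ell\big(g(\xi_N)-\min g\big)\le\|\nabla g(\xi_N)\|^2\le2N^2L_k\big(g(\xi_0)-g(\xi_N)\big).$$

Let $\alpha_k:=\ell/(N^2L_k)$ and $e_k:=\Phi_{\varepsilon_k}(x^{(k)})-\min\Phi\ge0$. By (3) and $\varepsilon_{k+1}\le\varepsilon_k$,

$$(1+\alpha_k)e_{k+1}\le e_k+\alpha_km\varepsilon_k .$$

Since $\sum\alpha_k=\infty$ and $\varepsilon_k\to0$, we get $e_k\to0$. Strong convexity finishes the proof. ∎

Slow growth is needed here, as in other hierarchical minimization schemes [5]. For example, take two scalar leaders, $f=\frac12\|x\|^2$ and $c=x^1-x^2$. The reply to a rival strategy $t\in(0,\frac12]$ lies between $t/(1+2\varepsilon)$ and $t$. If $\sum1/\rho_k<\infty$, a run started in this interval therefore stops short of the minimizer $0$.

### 3.2 Rescaled Gauss-Seidel method

By Lemma 1, a leader's residual reveals its unit. This suggests the following modification.

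**Algorithm I′: Rescaled Gauss-Seidel Penalty Method**

1. Choose $x^{(0)}$ and a schedule $\{\rho_k\}$. Put $\rho^\nu_0:=\rho_0$ for all $\nu$, and $k:=0$.
2. Perform Step 2 of Algorithm I with the parameter $\rho^\nu_k$ for leader $\nu$. Let $\psi^\nu$ be the value of $\psi$ at leader $\nu$'s solution.
3. Put $\rho^\nu_{k+1}:=\rho_{k+1}\rho^\nu_k\|\psi^\nu\|_1$ for all $\nu$. Increase $k$ by one and return to Step 2.

**Corollary 1** In a common-cost game with arbitrary units, Algorithm I′ with a slow schedule converges to the minimizer of $\Phi$ from every starting point.

*Proof.* Lemma 1 gives $\rho^\nu_k=2mw_\nu\rho_k$ for $k\ge1$. All leaders then have the smoothing parameter $\sqrt2/(m\rho_k)$, and the proof of Theorem 1 applies. ∎

## 4 Behavior under unequal units

In this section, we return to Algorithm I. Until Corollary 2, we take $N=2$, $n_1=n_2=m$ and $c(x)=x^1-x^2$.

### 4.1 The sweep map

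Write $t:=x^2$. A sweep with $\eta=\eta_k$ is a map $t^{(k+1)}=T_\eta(t^{(k)})$, and $x^{1,(0)}$ plays no role. Define

$$P:=\nabla_{x^1}f,\qquad Q:=-\nabla_{x^2}f,\qquad S(s):=\frac{s}{\sqrt{1-s^2}}\quad(|s|<1),$$

where $S$ acts componentwise on vectors. Let $\hat x^{(k)}:=(x^{1,(k+1)},t^{(k)})$. By Lemma 1, the two leaders' optimality conditions are

$$c(\hat x^{(k)})=-w_1\eta_kS\big(P(\hat x^{(k)})\big),\qquad c(x^{(k+1)})=-w_2\eta_kS\big(Q(x^{(k+1)})\big), \tag{6}$$

with all arguments of $S$ in $(-1,1)$. Subtracting, we get

$$t^{(k+1)}-t^{(k)}=\eta_k\Big[w_2S\big(Q(x^{(k+1)})\big)-w_1S\big(P(\hat x^{(k)})\big)\Big]. \tag{7}$$

On the open set $D:=\{t:\|P(t,t)\|_\infty<1,\ \|Q(t,t)\|_\infty<1\}$, define

$$G(t):=w_2S(Q(t,t))-w_1S(P(t,t)).$$

Every point $(t,t)$ with $t\in D$ is an S-stationary equilibrium. It also satisfies the constraint qualification MPCC-LICQ and the upper level strict complementarity (ULSC) assumed in [9]. Indeed, $\psi=0$ means $y=z$ and $c=z-\lambda$, so $(z,\lambda)$ are free coordinates on this affine set for either leader. The multipliers of $z_i$ and $\lambda_i$ are $w_1(1\pm P_i)$ for leader 1 and $w_2(1\pm Q_i)$ for leader 2, and all are positive.

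**Lemma 3**

(a) Let $Z\subset D$ be compact. For $t\in Z$ and small $\eta>0$,

$$T_\eta(t)=t+\eta G(t)+\eta^2E(t,\eta),$$

where $E$ is smooth near $Z\times\{0\}$. Both values of $c$ in (6) are $O(\eta)$.

(b) If $\nabla f(0)=0$, then $T_\eta(0)=0$ for all $\eta>0$, and $E(t,\eta)=O(\|t\|)$ in (a).

(c) If the symmetric part of $\partial P/\partial x^2$ is uniformly negative definite, then every $T_\eta$ is a homeomorphism of $\Re^m$.

*Proof.* For given $t$, (6) is a system of equations for the two values of $c$. At $\eta=0$ its solution is zero and its Jacobian is the identity. The implicit function theorem gives a smooth solution. For $\eta>0$ this solution is the actual sweep, because the optimality conditions determine the sweep uniquely. Taylor's formula and (7) yield (a).

In (b), the origin minimizes every $\Phi_\varepsilon$. Hence $T_\eta(0)=0$ and $E(0,\eta)=0$.

In (c), the map $x^2\mapsto-\nabla_{x^1}\Phi_\varepsilon(x^1,x^2)$ is strongly monotone for each $x^1$, so it has exactly one zero. Hence leader 1's reply map is bijective. The same holds for leader 2, with the transposed Jacobian. Both reply maps and their inverses are continuous by the implicit function theorem. ∎

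When $P$ and $Q$ are small, $G\approx-(w_1\nabla_{x^1}f+w_2\nabla_{x^2}f)$, a weighted gradient in the sense of [16]. For $w_1=w_2$, this expression is a multiple of the gradient of $f(t,t)$. Otherwise it also involves the derivative of $f$ across the diagonal, which strong convexity leaves free. The constructions below use this freedom.

### 4.2 A quadratic game

Let $r:=\min\{w_1/w_2,\,w_2/w_1\}<1$. If $w_1<w_2$, put

$$f(x):=\tfrac12\big\|x^2+\Lambda^\top(x^1-x^2)\big\|^2+\tfrac12\|x^1-x^2\|^2,\qquad \Lambda:=\frac1{1-r}\begin{bmatrix}6/5&-1/2\\1/2&6/5\end{bmatrix}. \tag{8}$$

If $w_1>w_2$, interchange $x^1$ and $x^2$ in (8). In both cases $\Phi$ is minimized at the origin.

**Theorem 2** Let $w_1\ne w_2$, and let the schedule be slow. In the quadratic game (8), a run of Algorithm I converges if and only if $x^{2,(0)}=0$.

*Proof.* We treat $w_1<w_2$. In the other case the same argument applies with $(-Q,-P,-c,w_2,w_1)$ in place of $(P,Q,c,w_1,w_2)$. The "if" part follows from Lemma 3(b) and (6).

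With $v:=x^2+\Lambda^\top c$, we have $P=\Lambda v+c$ and $Q=P-v$. Suppose that the run converges, and let $p,q,v,c$ be the values of $P,Q,v,c$ at its limit. By (6), we have $p,q\in[-1,1]^2$ and $c_ip_i\le0$. Moreover, $c_i=0$ whenever $|p_i|<1$.

Unless $p_i=q_i=\pm1$, the $i$th component of the bracket in (7) has a limit in $[-\infty,\infty]$. This limit must be zero, because $\sum\eta_k=\infty$ and $t^{(k)}$ converges. Hence either $p_i=q_i=\pm1$ or $S(q_i)=rS(p_i)$. In both cases,

$$q_i=\frac{rp_i}{\sqrt{1-(1-r^2)p_i^2}} .$$

Consequently $v_i=p_i-q_i=(1-r)\omega_ip_i$, where $\omega_i$ is a function of $|p_i|$ that decreases strictly from $1$ to $0$ on $[0,1]$. The relation $c=p-\Lambda v$ becomes

$$c_1=\big(1-\tfrac65\omega_1\big)p_1+\tfrac12\omega_2p_2,\qquad c_2=\big(1-\tfrac65\omega_2\big)p_2-\tfrac12\omega_1p_1. \tag{9}$$

If $|p_i|=1$, then $\omega_i=0$ and (9) gives $c_ip_i\ge\frac12$, which is impossible. So $c=0$ and $\omega_1,\omega_2>0$.

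Suppose $p\ne0$. By (9), neither component of $p$ vanishes, and

$$\big(1-\tfrac65\omega_1\big)\big(1-\tfrac65\omega_2\big)=-\tfrac14\omega_1\omega_2<0 .$$

Let $\{i,j\}=\{1,2\}$ with $|p_i|\ge|p_j|$. Then $\omega_i\le\omega_j$, so $\frac65\omega_i<1<\frac65\omega_j$. Taking absolute values in (9) gives

$$1-\tfrac65\omega_i\le\tfrac12\omega_j\le\tfrac12,\qquad \tfrac12\omega_i\le\tfrac65\omega_j-1\le\tfrac15 .$$

Thus $5/12\le\omega_i\le2/5$, a contradiction. Hence $p=v=c=0$, and the limit is the origin.

Near the origin,

$$G(t)=w_2\big((1-r)\Lambda-I\big)t+O(\|t\|^3),\qquad t^\top G(t)=\tfrac15w_2\|t\|^2+O(\|t\|^4).$$

By Lemma 3(a) and (b), $\|t^{(k+1)}\|\ge\|t^{(k)}\|$ for large $k$. Since $t^{(k)}\to0$, it follows that $t^{(k)}=0$ for large $k$.

Finally, the symmetric part of $\partial P/\partial x^2=\Lambda-\Lambda\Lambda^\top-I$ is

$$\Big(\frac{1.2}{1-r}-\frac{1.69}{(1-r)^2}-1\Big)I\prec0 .$$

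By Lemma 3, every sweep is injective and fixes $0$. Therefore $t^{(0)}=0$. ∎

### 4.3 Prescribed flows

Let $B$ be the closed unit ball of $\Re^m$. We call a vector field $F$ on $\Re^m$ *admissible* if it is $C^\infty$ and globally Lipschitz, and $t^\top F(t)<0$ for $\|t\|\ge\frac12$. The radius $\frac12$ is only a normalization.

Let $\mu>0$, and let $h:\Re^m\to\Re^m$ be a smooth map that vanishes for $\|t\|\ge2$. In the variables $t=x^2$ and $c=x^1-x^2$, put

$$f:=\frac\mu2\|t\|^2+\frac K2\|c\|^2+\frac1M\sum_{i=1}^mh_i(t)\sin(Mc_i). \tag{10}$$

Then

$$P_i=Kc_i+h_i(t)\cos(Mc_i),\qquad P-Q=\mu t+\frac1M\sum_{i=1}^m\sin(Mc_i)\nabla h_i(t). \tag{11}$$

In particular, $G(t)=w_2S(h(t)-\mu t)-w_1S(h(t))$, independently of $K$ and $M$.

**Lemma 4** Choose $M$ sufficiently large, and then $K$ sufficiently large. Then (10) defines a common-cost game in which every $T_\eta$ is a homeomorphism. Every run with a slow schedule has $\|t^{(k)}\|<2$ for infinitely many $k$.

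*Proof.* The Hessian is bounded. With $C$ depending only on $h$, its blocks satisfy

$$f_{tt}\succeq(\mu-C/M)I,\qquad\|f_{ct}\|\le C,\qquad f_{cc}\succeq(K-CM)I .$$

Take $M\ge2C/\mu$. For large $K$, the Hessian is uniformly positive definite, and $\partial P/\partial x^2=f_{ct}-f_{cc}$ satisfies the hypothesis of Lemma 3(c).

Suppose $\|t^{(k)}\|\ge2$ and $\|t^{(k+1)}\|\ge2$. Then (6) gives $c(\hat x^{(k)})=0$. With $c=t^{(k)}-t^{(k+1)}$, leader 2's optimality condition reads

$$\mu t_i^{(k+1)}=\Big(K+\big(c_i^2+w_2^2\eta_k^2\big)^{-1/2}\Big)c_i .$$

Hence

$$\|t^{(k)}\|\ge\Big(1+\frac{\mu}{K+1/(w_2\eta_k)}\Big)\|t^{(k+1)}\|.$$

Since $\sum\eta_k=\infty$, the run cannot remain in $\{\|t\|\ge2\}$ from some index on. ∎

**Lemma 5** Let $w_1\ne w_2$, and let $F$ be admissible. For every small $\mu>0$, the map $h$ can be chosen so that:

(a) $\|h(t)\|_\infty+3\mu\le\frac12$ for all $t$, and hence $\{\|t\|\le3\}\subset D$;

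(b) $G=\mu w_2F$ on $B$, and $t^\top G(t)<0$ for $\frac12\le\|t\|\le3$;

(c) $h(t)=\frac{\mu w_2}{w_2-w_1}\big(t+F(t)\big)+O(\mu^3)$ on $B$, and $h(0)=0$ if $F(0)=0$.

*Proof.* Consider the following equation for $g\in\Re^m$:

$$\mu^{-1}\big[w_2S(\mu(g-t))-w_1S(\mu g)\big]=w_2F(t).$$

The left side is even in $\mu$ and extends smoothly to $\mu=0$, where it equals $(w_2-w_1)g-w_2t$. Since $w_1\ne w_2$, the implicit function theorem gives a smooth solution

$$g(t)=\frac{w_2}{w_2-w_1}\big(t+F(t)\big)+O(\mu^2)\qquad(\|t\|\le3).$$

By local uniqueness, $g(0)=0$ if $F(0)=0$.

Take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $B$ and $\chi=0$ for $\|t\|\ge2$. Put $h:=\mu\chi g$. Then (a), (c) and the first part of (b) hold. The second part of (b) follows from

$$G=\mu w_2\big[\chi F-(1-\chi)t\big]+O(\mu^3)\qquad(\|t\|\le3).\qquad∎$$

**Theorem 3** Let $w_1\ne w_2$, and let $F$ be an admissible vector field on $\Re^m$ with flow $X_\tau$. There are a constant $a>0$ and a two-leader common-cost game with units $w_1,w_2$ for which Algorithm I has the following properties.

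(a) Every run with a slow schedule satisfies

$$x^{2,(k+1)}=x^{2,(k)}+\frac a{\rho_k}F(x^{2,(k)})+O(\rho_k^{-2}).$$

All its accumulation points are equilibria at which MPCC-LICQ and ULSC hold.

(b) For every slow schedule with $\rho_k\ge k+1$, there is a homeomorphism $\Theta$ of $\Re^m$ such that every run satisfies

$$x^{\nu,(k)}=X_{\tau_k}\big(\Theta(x^{2,(0)})\big)+O(1/k)\quad(\nu=1,2),\qquad\tau_k:=a\sum_{j<k}\frac1{\rho_j}.$$

*Proof.* Let $L$ be a Lipschitz constant of $F$. Choose $\mu$ in Lemma 5 so small that $a:=2\sqrt2\,\mu w_2$ satisfies $aL\le\frac12$, and take the game of Lemma 4. Write $T_k:=T_{\eta_k}$.

By Lemmas 3(a) and 5(b), there are $\beta>0$ and $k_0\ge1$ such that, for $k\ge k_0$,

$$\|T_k(t)\|^2\le\|t\|^2-\beta\eta_k\qquad(\tfrac12\le\|t\|\le3), \tag{12}$$

and $\|T_k(t)-t\|\le\frac14$ for $\|t\|\le\frac12$. Hence $T_k(B)\subset B$. Together with Lemma 4, these bounds show that every run eventually stays in $\{\|t\|\le\frac34\}$. Part (a) now follows from Lemma 3(a) and $B\subset D$.

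For (b), we use an asymptotic phase argument of the kind found in [3]. Enlarging $k_0$ if necessary, Lemma 3(a) gives, for $k\ge k_0$ and $u,u'\in B$,

$$\|T_k(u)-X_{\tau_{k+1}-\tau_k}(u)\|\le\frac C{k^2},\qquad \|T_k(u)-T_k(u')\|\ge\Big(1-\frac1{2k}-\frac C{k^2}\Big)\|u-u'\|, \tag{13}$$

where the last factor is positive. For $k\ge j\ge1$, we have $\tau_k-\tau_j\le a\log(k/j)$. By Gronwall's inequality, $X_{\tau_j-\tau_k}$ has Lipschitz constant at most $(k/j)^{1/2}$.

For $j\ge k_0$ and $u\in B$, define

$$\Xi_j(u):=\lim_{k\to\infty}X_{\tau_j-\tau_k}\big(T_{k-1}\circ\dots\circ T_j(u)\big).$$

By (13), consecutive terms differ by at most $Ck^{-2}((k+1)/j)^{1/2}$. The limit is therefore uniform, $\Xi_j$ is continuous, and

$$\|\Xi_j(u)-u\|\le C/j. \tag{14}$$

If a run has $t^{(j)}\in B$, the definition gives $\Xi_k(t^{(k)})=X_{\tau_k-\tau_j}(\Xi_j(t^{(j)}))$ for $k\ge j$. Thus

$$\Theta(t^{(0)}):=X_{-\tau_j}\big(\Xi_j(t^{(j)})\big)$$

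does not depend on the large index $j$. By (14),

$$\|t^{(k)}-X_{\tau_k}(\Theta(t^{(0)}))\|\le C/k$$

for large $k$. The estimate for $x^{1,(k)}$ follows because $c(x^{(k)})=O(\eta_{k-1})$. It remains to show that $\Theta$ is a homeomorphism.

*Continuity.* If $\|t^{(j)}\|<1$ for some $j\ge k_0$, the same $j$ can be used for all nearby starting points.

*Injectivity.* Two runs with the same value of $\Theta$ are within $O(1/k)$ of each other. Two runs with different $t^{(0)}$ never meet, by Lemma 4. By (13), their distance is then eventually at least a positive multiple of $k^{-1/2}$.

*Surjectivity.* Let $\xi\in\Re^m$. Choose $j\ge k_0$ so large that $\|X_{\tau_j}(\xi)\|\le\frac34$ and the bound in (14) is at most $\frac14$. The map $u\mapsto X_{\tau_j}(\xi)+u-\Xi_j(u)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $u$, and $\Xi_j(u)=X_{\tau_j}(\xi)$. By Lemma 4, $u=t^{(j)}$ for some starting point, which $\Theta$ maps to $\xi$.

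By invariance of domain, a continuous bijection of $\Re^m$ is a homeomorphism. ∎

In (b), $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$. The limit sets of the sequences $\{x^{2,(k)}\}$ are therefore exactly the $\omega$-limit sets of $F$. For example, the Lorenz system becomes admissible after an affine change of variables and a modification outside a trapping ellipsoid. All its limit sets thus occur, up to this affine change, in one game with three variables per leader.

### 4.4 Accumulation points that are not equilibria

The runs in Theorem 3 wander among equilibria. We now force a run to cross a region containing no equilibrium infinitely often.

**Theorem 4** Let $w_1\ne w_2$. There is a two-leader common-cost game with these units, with $m=2$ and with minimizer $0$, that has the following property. For every slow schedule and every start with $x^{2,(0)}\ne0$, the run of Algorithm I has an accumulation point that is not an equilibrium.

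*Proof.* *Step 1: a vector field with an attracting cycle.* Let $t^*:=(\frac18,\frac18)$, and let $U$ be the open disc of small radius $\delta$ about $t^*$. Take a smooth cutoff $\chi_0$ that equals $1$ on the disc of radius $2$ about the origin and vanishes outside the disc of radius $3$. Put

$$V(t):=t_2^2+\big[1-\chi_0\big((t-t^*)/\delta\big)\big](t_1-t_2)^2 .$$

Then $V=t_2^2$ on a neighborhood of $\overline U$. The cutoff changes the gradient of the quadratic form $t_2^2+(t_1-t_2)^2$ only near $t^*$, and only by $O(\delta)$. For small $\delta$, both $V$ and $t^\top\nabla V$ therefore lie between positive multiples of $\|t\|^2$.

Let $\zeta$ be a smooth function such that $\zeta(v)$ has the sign of $\frac1{64}-v$ and $\zeta(v)=-6$ for $v\ge\frac1{32}$. Define

$$F:=(-\partial_2V,\ \partial_1V)+\zeta(V)\,t .$$

For $\|t\|\ge\frac12$, we have $V>\frac1{32}$ and $\|\nabla V\|<6\|t\|$, and $F$ is linear there. So $F$ is admissible. Moreover, $F(0)=0$ and

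$$\nabla V^\top F=\zeta(V)\,t^\top\nabla V,\qquad\det(t,F)=t^\top\nabla V. \tag{15}$$

At $t^*$ we have $V=\frac1{64}$ and $t_1+F_1=-\frac18$. We fix $\delta$ so small that $t_1,t_2\ge\frac1{10}$, $t_1+F_1\le-\frac1{10}$ and $\|t\|<\frac12$ on $\overline U$.

*Step 2: the game.* Let $h^0$ be the map given by Lemma 5 for this $F$, and let $\sigma:=\operatorname{sign}(w_1-w_2)$. By Lemma 5(c), $\sigma h^0_1>0$ on $\overline U$ if $\mu$ is small. Take a smooth $\chi_1\ge0$ with compact support in $U$ and $\chi_1(t^*)=2$, and put

$$h:=(h_1^0+\sigma\chi_1,\ h^0_2).$$

Define $f$ by (10) and Lemma 4, with $M$ so large that the last term in (11) has norm less than $\mu/10$. Since $h(0)=0$, we have $\nabla f(0)=0$, and the origin minimizes $\Phi$.

We claim that every equilibrium has $c=0$ and $t\ne t^*$. At an equilibrium, both $-P$ and $-Q$ are subgradients of $\|\cdot\|_1$ at $c$. If $c_i\ne0$, then $P_i=Q_i=-\operatorname{sign}c_i$, and (11) gives $|h_i(t)|>1$. This forces $i=1$ and $t\in U$. But then (11) gives $P_1-Q_1>0$, a contradiction. Hence $c=0$ and $|h_1(t)|=|P_1|\le1$, whereas $|h_1(t^*)|>2$.

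*Step 3: the increments.* Suppose that a run with $t^{(0)}\ne0$ has only equilibria as accumulation points. By Lemma 2 and Step 2, the increments $\Delta:=t^{(k+1)}-t^{(k)}$ tend to zero, and so do $c(x^{(k)})$ and $c(\hat x^{(k)})$.

Outside $U$, the field $G$ is that of Lemma 5, so (12) still holds. With Lemma 4, this gives $t^{(k)}\in B$ for large $k$. Also, $t^{(k)}\ne0$ for all $k$, because the sweeps are injective and fix $0$.

Write $t=t^{(k)}$ and $\gamma_k:=\mu w_2\eta_k$. If $t\in B\setminus U$, Lemma 3 gives

$$\Delta=\gamma_kF(t)+O(\gamma_k^2\|t\|). \tag{16}$$

If $t\in U$, then (11) gives

$$p:=P(\hat x^{(k)})=h(t)+o(1),\qquad q:=Q(x^{(k+1)})=h(t)-\mu t+o(1).$$

The second components of $p$ and $q$ stay away from $\pm1$. For large $k$, the first components satisfy $\sigma p_1>0$ and $p_1-q_1\ge\mu/20$. Since $S'\ge1$, (7) yields

$$\Delta_1=\eta_k\big[w_2\big(S(q_1)-S(p_1)\big)-(w_1-w_2)S(p_1)\big]\le-\frac{\gamma_k}{20},\qquad \Delta_2=\gamma_k\big(F_2(t)+o(1)\big). \tag{17}$$

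*Step 4: the contradiction.* Near $\overline U$, the function $V$ depends only on $t_2$. Hence (15)–(17) give, in both cases,

$$V(t^{(k+1)})-V(t)=\gamma_k\big(\zeta(V(t))+o(1)\big)\,t^\top\nabla V(t).$$

Fix a neighborhood of $\frac1{64}$. For large $k$, while $V(t^{(k)})$ lies outside it, $\log V(t^{(k)})$ moves toward $\log\frac1{64}$ by at least a positive multiple of $\gamma_k$. Its increments tend to zero, and $\sum\gamma_k=\infty$. Therefore $V(t^{(k)})\to\frac1{64}$.

For $t\notin U$, (15) and (16) give $\det(t,\Delta)=\gamma_k(t^\top\nabla V+o(1))$. For $t\in U$, we have $F_2=\zeta(V)t_2\to0$, so (17) gives

$$\det(t,\Delta)=t_1\Delta_2-t_2\Delta_1\ge\gamma_k\big(\tfrac1{200}-o(1)\big).$$

The polar angle of $t^{(k)}$ thus increases to infinity, with increments tending to zero. A subsequence of $t^{(k)}$ therefore converges to a point on the ray through $t^*$ at which $V=\frac1{64}$. Since $V$ increases strictly along rays, this point is $t^*$, contrary to Step 2. ∎

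**Corollary 2** Fix $N\ge2$, units $w_1,\dots,w_N>0$ and a slow schedule. The following statements about Algorithm I are equivalent.

(i) $w_1=\dots=w_N$.

(ii) Every run converges in every quadratic common-cost game with these units.

(iii) Every accumulation point of every run is an equilibrium in every common-cost game with these units.

*Proof.* By Theorem 1, (i) implies (ii) and (iii). If (i) fails, assign the game of Theorem 2 or Theorem 4 to two leaders with different units. Give each remaining leader a scalar variable that enters $f$ only through its square and does not enter $c$. ∎

## 5 Conclusion

We studied the Gauss-Seidel penalty method on games whose leaders share one strongly convex cost up to positive factors. On this class, the squared FB penalty is exactly a smoothing of the follower's response, with a parameter proportional to each leader's unit. Under a slow schedule, equal units give global convergence. Any difference in units allows nonconvergence in a quadratic game, and it allows prescribed flows and non-equilibrium accumulation points in smooth nonquadratic games. The convergence hypothesis in [9] therefore cannot be dropped, even for this class.

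The negative results need a slow schedule. If $\sum1/\rho_k<\infty$, then (5) gives $d_k\to0$, and passing to the limit in the leaders' problems shows that every accumulation point is an equilibrium. The minimizer of $\Phi$ may then be missed. Algorithm I′ with a slow schedule avoids both defects on common-cost games. We do not know whether Theorem 4 holds with quadratic $f$, or how far the rescaling rule extends beyond this class.
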